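\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[inline]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rec}{\mathcal{D}}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator{\Hop}{Hop}
\DeclareMathOperator{\Read}{Read}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\GELU}{GELU}
\DeclareMathOperator{\obj}{obj}
\DeclareMathOperator{\code}{code}

\title{What Feedback Attention Buys:\\ An Exact Depth--Width Law for Multi-Hop Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

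\begin{document}
\maketitle

\begin{abstract}
Feedback attention lets a layer read its own outputs at earlier positions, so that one layer can follow a path of any length. This raises the hope that recurrence can replace depth. We determine how far it can for multi-hop retrieval, with no assumption on attention patterns and no complexity conjecture. The context lists facts over $c$ relations, and the last token names a chain of $k$ relations to follow. For fixed $k$, the least width at which $L$ layers with feedback can answer is $c^{\lceil k/L\rceil-1}$ bits, up to a logarithmic factor. The lower bound holds for any constant advantage over guessing, even if the cache entry of every token is an arbitrary function of its prefix. One single-head Sessa layer, followed by ordinary attention, attains it.
We also find the exact exponent for Transformers, for their hybrids with state-space models, and for every position of the first feedback layer. Three separations follow. No form of causal feedback makes up for one missing layer. Sessa is polynomially narrower than Transformers and hybrids at every fixed depth. No fixed number of Sessa or Recurrent Transformer layers simulates two layers with cross-layer feedback at subpolynomial width.
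\end{abstract}

\section{Introduction}

In a Transformer \citep{vaswani2017}, information crosses one attention edge per layer. Feedback architectures lift this restriction. Sessa \citep{horbatko2026} and ChaCAL \citep{fagnou2024} solve a triangular system whose coefficients are attention weights. The Recurrent Transformer \citep{oncescu2026} computes the keys and values of a layer from the outputs of that layer. The Feedback Transformer \citep{fan2020} computes them from all layers. In each case, the length of a computation path can grow with the context.

What this is worth for retrieval has remained unclear. \citet{horbatko2026} shows that Sessa realizes retrieval profiles that Transformers and Mamba \citep{gu2023} do not, provided that the Transformer's attention is diffuse and that Mamba cannot hold its state fixed. \citet{oncescu2026} report that recurrence allows fewer and wider layers. Both works lead to the same questions. Does the advantage survive when the competitors are unrestricted? How many layers does feedback save, and at what width? Does Sessa lose anything by keeping its loop linear?

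We answer these questions for multi-hop retrieval. The context lists facts of the form (subject, relation, object) over $c$ relations. The last token asks where a given chain of $k$ relations leads. The context is processed before the question is seen. A token that wants to offer a shortcut of $g$ hops must therefore store one for each of the $c^{g-1}$ ways in which the question could continue. With feedback, these shortcuts are available in the first layer. Without it, they have to be built by doubling. For $L$ layers, of which the lowest $L_0$ have no feedback, this strategy covers
\begin{equation}\label{eq:hop}
\Hop(L,L_0,g):=\sum_{\ell=1}^{L}r_\ell,
\qquad
r_\ell:=\begin{cases}\min\{2^{\ell-1},g\},&\ell\le L_0,\\ g,&\ell>L_0,\end{cases}
\end{equation}
hops. Our main theorem says that no decoder does better. Width $O(c^{g-1}\log n)$ suffices for $\Hop(L,L_0,g)$ hops on a context of length $n$, and one more hop requires width $\Omega(c^g)$. Table~\ref{tab:law} gives an example.

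\begin{table}[h]
\centering
\caption{The exponent $\omega$ of the least width $c^{\omega+o(1)}$ for $k=12$ hops, with $n$ polynomial in $c$. A dash means that no exponent depending only on $k$ suffices. Every entry follows from Theorem~\ref{thm:law}.}
\label{tab:law}
\begin{tabular}{lcccccccc}
\toprule
Attention layers $L$ & 1&2&3&4&5&6&7--11&12\\
\midrule
Arbitrary causal feedback &11&5&3&2&2&1&1&0\\
Sessa &11&5&3&2&2&1&1&0\\
Transformer or hybrid &--&--&--&4&2&2&1&0\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is by \citet{chen2024}. They prove that $L$-layer causal Transformers need width $n^{2^{-4L}}$ for a composition task that $L+1$ layers solve at polylogarithmic width. \citet{ye2026} extend this to hybrids with bounded recurrent state. Both results concern worst-case correctness, and both models make the context attend in synchronous rounds, which excludes attention inside a feedback loop. Our task is a tree-shaped version of the task of \citet{chen2024}. Our proof follows their idea of building a product set of inputs that the last token cannot tell apart. \citet{xie2026} derive an exact round bound for looped models from \citet{nisan1993} when the cache holds uncontextualized tokens, and give an upper bound for contextualized caches.

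Pointer doubling in Transformers was analyzed by \citet{sanford2024}, whose matching lower bound is conditional. \citet{fagnou2024} obtain a logarithmic bound under an assumption on receptive fields, and observe that a triangular solve follows a whole chain at once. Storing one answer for every relation word appears in \citet{ravfogel2026}, for facts held in the weights. To our knowledge, no unconditional lower bound has been published for multi-layer decoders with feedback attention.

This paper makes four contributions.
\begin{itemize}
\item \textbf{Lower bound.} We prove an average-case bound for decoders whose cache is written by an arbitrary causal process (Section~\ref{sec:lower}; Theorem~\ref{thm:lower}).
\item \textbf{Optimality of Sessa.} A linear feedback solve with one head meets this bound (Section~\ref{sec:upper}; Theorem~\ref{thm:upper}).
\item \textbf{Exact law.} We determine the width exponent for every number of hops, every depth and every position of the first feedback layer (Section~\ref{sec:law}; Theorem~\ref{thm:law}).
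\item \textbf{Separations.} Feedback architectures have a strict depth hierarchy. Direct reads, layerwise feedback and cross-layer feedback are separated from one another (Section~\ref{sec:sep}).
\end{itemize}

\section{Background}

We write $[n]=\{1,\dots,n\}$, and logarithms are in base two. Networks compute in floating point with $p$ bits of mantissa and $p$ bits of exponent.

\subsection{Reads}

The lower bound uses one property of attention.

\begin{definition}[Read]\label{def:read}
A \emph{read of bandwidth $R$} is a map $\Read(q;z_1,\dots,z_t)$ with the following property. For every $i\le t$ there is an $R$-bit function of $(q,z_1,\dots,z_i)$, called the \emph{summary} of $z_1,\dots,z_i$, such that the result is a function of $q$, the summary and $z_{i+1},\dots,z_t$. The query $q$ and the result may have any length.
\end{definition}

\begin{lemma}[Attention is a read]\label{lem:read}
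Take softmax heads of total dimension $d$, whose queries are all determined by $q$, and whose numerators and denominators are accumulated from left to right. Any function of $q$ and of their outputs is a read of bandwidth $O(dp)$.
\end{lemma}

\begin{proof}
The summary consists of the accumulators after position $i$, together with the running maximum if one is used.
\end{proof}

The same proof covers hard attention and exact summation of quantized weights. Positional encodings, masks and the size of the logits play no role.

\subsection{Relational retrieval}

\begin{definition}[The task $\Rel(k,c,b,m)$]\label{def:task}
Let $k,c,b\ge2$ and $m\ge1$. Put $V_j=[b]$ for $j<k$ and $V_k=\{0,1\}$. Define \emph{entities} $E_j$ and \emph{facts} $A_j$ by
\[
E_0=[m],\qquad A_j=E_{j-1}\times[c],\qquad E_j=A_j\times V_j\qquad(1\le j\le k).
\]
A \emph{context} consists of tables $T_j:A_j\to V_j$. A fact $a=(e,w)\in A_j$ has level $j$, subject $e$, relation $w$ and object $\obj(a)=(a,T_j(a))$. The input lists $T_k,T_{k-1},\dots,T_1$ in this order, with one token $(a,T_j(a))$ per fact and a fixed order within each table. The last token is the \emph{question} $y=(e_0,w_1,\dots,w_k)\in[m]\times[c]^k$. It defines the path
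\[
a_j=(e_{j-1},w_j),\qquad e_j=\obj(a_j)\qquad(1\le j\le k).
\]
The answer is the bit $T_k(a_k)$. \emph{Accuracy} is measured on independent uniform tables and a uniform question.
\end{definition}

Thus a fact of level $j<k$ selects one of $b$ candidate objects, and the name of an entity spells out the path to it. The positions of $T_j$ form \emph{block $j$}, which has length $n_j=mc(bc)^{j-1}$. Blocks with larger index are older and longer. The context length is $n=\sum_jn_j\le\frac43n_k$.

\section{Model Architecture}

\subsection{Sessa block}

We use the block of \citet{horbatko2026} in its identity-normalized form. An affine map sends the input $x_t\in\mathbb R^d$ to a pair $(\mathbf a_t,\mathbf g_t)\in\mathbb R^d\times\mathbb R^d$. The value $v_t$ and two query--key pairs are linear in $\GELU(\mathbf a_t)$. The gain $\gamma_t$ is the hyperbolic tangent of an affine function of $\GELU(\mathbf a_t)$. The first query--key pair, with rotary position encoding, gives softmax weights $\alpha^{\mathrm{fwd}}_{t,i}$ on $i\le t$. The second, without position encoding, gives softmax weights $\alpha^{\mathrm{fb}}_{t,i}$ on $i<t$. The \emph{Sessa mixer} computes
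\begin{equation}\label{eq:mixer}
s_t=\sum_{i\le t}\alpha^{\mathrm{fwd}}_{t,i}v_i+\gamma_t\sum_{i<t}\alpha^{\mathrm{fb}}_{t,i}s_i .
\end{equation}
The \emph{Sessa block} returns $x_t+(s_t\odot\mathbf g_t)W^{\mathrm{out}}+b^{\mathrm{out}}$. The input embedding may depend on both the token and its position.

\subsection{Decoders with arbitrary feedback}

\begin{definition}[Decoder of type $(L,L_0)$]\label{def:decoder}
Let $L\ge1$ and $0\le L_0\le L$. The decoder assigns cache entries $z^1_t,\dots,z^L_t$ to each position $t$ of the context $x_1,\dots,x_n$.
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item \emph{Feedback layers.} For $\ell>L_0$, the entry $z^\ell_t$ is an arbitrary function of $x_1,\dots,x_t$.
\item \emph{Direct-read layers.} For $\ell\le L_0$, starting from $h^0_t=x_t$ and constants $u^\ell_0$,
\[
(z^\ell_t,u^\ell_t)=\varphi_{\ell,t}(h^{\ell-1}_t,u^\ell_{t-1}),
\qquad
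h^\ell_t=\Read_{\ell,t}(z^\ell_t;z^\ell_1,\dots,z^\ell_t),
\]
where the maps $\varphi_{\ell,t}$ are arbitrary.
\item \emph{Question.} Let $u$ be an arbitrary $S$-bit function of the context. Then
\[
y^0=(y,u),\qquad y^\ell=\Read_\ell(y^{\ell-1};z^\ell_1,\dots,z^\ell_n),
\]
and the output is a function of $y^L$.
\end{enumerate}
All reads have bandwidth $R$. At each position, $(z^1_t,\dots,z^L_t)$ takes at most $2^W$ values and $(u^\ell_t)_{\ell\le L_0}$ takes at most $2^S$ values. We call $\max\{W,R\}$ the \emph{width} and $S$ the \emph{recurrent state size}.
\end{definition}

\paragraph*{Transformers and hybrids.}
A causal Transformer of dimension $d$ has type $(L,L)$ and width $O(Ldp)$: let $z^\ell_t$ be the input of layer $\ell$. Any number of state-space or other recurrent layers may be inserted. They are absorbed into $\varphi_{\ell,t}$ and $u$, and $S$ is their total state size.

\paragraph*{Feedback architectures.}
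A network of $L$ Sessa blocks has type $(L,0)$ and width $O(Ldp)$. Its cache holds the two keys, $v_t$ and $s_t$. Both queries of the question are determined by the input of the block, so by Lemma~\ref{lem:read} the two sums in \eqref{eq:mixer} form one read. The same reasoning applies to the Recurrent Transformer and the Feedback Transformer, with any normalization and any number of heads.

\begin{remark}[What $L$ counts]
For $L_0=0$, the parameter $L$ counts only the sequential reads of the context made after the question arrives. The context itself may be processed for any length of time. An $L$-layer model that makes $P$ forward passes from the question onward, by looping or by chain of thought, has type $(PL,0)$. Randomized decoders are covered by fixing their random bits.
\end{remark}

\section{Theory}

We proceed in four steps:
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
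\item a lower bound for all decoders,
\item a matching Sessa construction,
\item the depth--width law,
\item separations between architectures.
\end{enumerate}

\subsection{Lower bound under arbitrary feedback}\label{sec:lower}

The usual reductions to communication complexity give different players independent parts of the input. Here the cache of each block is correlated with all older blocks in an unrestricted way. It could, for example, hold one share of an answer whose other share arrives in a later read. Advice of this kind is also the difficulty in the multiphase game of \citet{patrascu2010}.

\begin{theorem}[Retrieval lower bound]\label{thm:lower}
Let $g\ge1$ and $1\le\tau\le c$ be integers, and suppose that $k>\Hop(L,L_0,g)$. Every decoder of type $(L,L_0)$ has accuracy at most
\[
\frac12+k\Big(\frac1{\sqrt\tau}+\sqrt\rho\Big)
\]
on $\Rel(k,c,b,m)$, where
\begin{equation}\label{eq:rho}
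\rho:=\frac{\tau\lceil\log b\rceil}{c}+\frac{S}{mc}+\frac{\tau^gW}{c^g}+\frac{2c^{k-2}R}{b}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
We replace $T_1,\dots,T_{k-1}$, one after another, by $\tau b$ replicas each. We also keep a record of selected caches and summaries on the resulting combinations of replicas. Each table is resampled conditionally on the record and on the older tables. Hence the record stays valid, and each combination is a uniform context.

The record stays much shorter than the next table, for two reasons. The cache of block $j$ is recorded only when the next table is $T_{j+g}$, which gains a factor $(c/\tau)^g$. Each recorded summary is independent of the replica chosen for one table, because its query does not yet depend on that table and the summarized entries precede it. This gains a factor of about $b$.

In the end, the record determines the output for every question and every combination. The correct answers are spread almost uniformly over $T_k$, and a short record cannot predict them. The complete proof is in Appendix~\ref{app:lower}.
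\end{proof}

Blocks of geometrically growing length go back to the chronogram method of \citet{fredman1989}. Reusing one message across many inputs is a standard device for simultaneous protocols \citep{babai2003}.

\subsection{Sessa attains the bound}\label{sec:upper}

\begin{theorem}[Retrieval by one feedback solve]\label{thm:upper}
Suppose that $k\le\Hop(L,L_0,g)$. With precision $p=O(\log n)$, the following networks solve $\Rel(k,c,b,m)$ on every input.
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item An $L$-layer network of dimension $O(c^{g-1})$, with tokenwise maps between layers. Layer $L_0+1$, if present, is a single-head Sessa mixer. All other layers are two-head softmax attention.
\item If $L_0=0$, a network of $L$ Sessa blocks of dimension $O(Lc^{g-1})$, with no further maps between blocks. The answer is the sign of one output coordinate.
\end{enumerate}
\end{theorem}

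\begin{proof}[Proof sketch]
Cut the levels into segments of length $g$. A fact at the end of a segment writes its object into the slot named by its last $g-1$ relations. Every other fact spreads its feedback attention over the $c$ facts about its object. The solve then sums over $c^{g-1}$ paths, and different paths fill different slots. One scalar routing matrix thus computes all shortcuts at once, and the question crosses one segment per layer. Below the feedback layer, shortcuts are built by doubling. The complete proof is in Appendix~\ref{app:upper}.
\end{proof}

\subsection{The depth--width law}\label{sec:law}

Let $g_\ast(k,L,L_0)$ be the least $g\ge1$ with $\Hop(L,L_0,g)\ge k$. It is infinite exactly when $L_0=L$ and $k\ge2^L$, and it is at most $k$ otherwise. In particular,
\[
g_\ast(k,L,0)=\lceil k/L\rceil .
\]

\begin{theorem}[Exact width exponent]\label{thm:law}
Fix $k,L,L_0$ and $\varepsilon>0$, and write $g_\ast=g_\ast(k,L,L_0)$. Consider $\Rel(k,c,b,m)$ as $c\to\infty$, with $b\ge c^{2k}$, $\log b=o(c)$ and any $m$. Call a decoder \emph{successful} if it has type $(L,L_0)$, recurrent state size at most $m$ and accuracy at least $\frac12+\varepsilon$.
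\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item If $g_\ast<\infty$, the networks of Theorem~\ref{thm:upper} are always correct and have width $O(c^{g_\ast-1}\log n)$.
\item If $2\le g_\ast<\infty$, every successful decoder has width $\Omega(c^{g_\ast-1})$.
\item If $g_\ast=\infty$, every successful decoder has bandwidth $\Omega(b/c^{k-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Theorem~\ref{thm:upper}. For the others, take $\tau=\lceil(2k/\varepsilon)^2\rceil$ in Theorem~\ref{thm:lower}. For every $g<g_\ast$, a successful decoder must have $\rho\ge(\varepsilon/2k)^2$. The first two terms of \eqref{eq:rho} tend to zero, so
\[
\frac{\tau^gW}{c^g}+\frac{2c^{k-2}R}{b}=\Omega(1)
\]
uniformly in $g<g_\ast$. For (ii), put $g=g_\ast-1$ and use $b/c^{k-2}\ge c^{g_\ast-1}$. For (iii), fix the decoder and let $g\to\infty$. The first term vanishes because $\tau<c$.
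\end{proof}

\paragraph*{Consequence}
Four facts about this task can be read off \eqref{eq:hop}.
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item One Sessa layer at the bottom gives the same exponent as arbitrary feedback in all layers.
\item Feedback helps at every depth. For $k=2L$, Sessa needs width $O(c\log n)$, while Transformers and hybrids need $\Omega(c^2)$. Taking $m$ to be a large power of $c$ extends this to recurrent states of $n^{1-\delta}$ bits, for any fixed $\delta>0$.
\item At exponent $g-1$, feedback saves at most $\lceil\log g\rceil$ layers. Indeed, $\Hop(L',L',g)\ge Lg$ for $L'=L+\lceil\log g\rceil$.
\item Placement matters. At exponent $g-1$, feedback that starts above layer $\lceil\log g\rceil$ adds no hops.
\end{enumerate}

\subsection{Separations}\label{sec:sep}

\begin{corollary}[Feedback cannot replace one layer]\label{cor:depth}
There is an absolute constant $C$ such that the following holds whenever $c\ge CL^5\log c$. The task $\Rel(L+1,c,c^L,1)$ is solved at precision $O(\log n)$ by $L+1$ attention layers of constant dimension, and by $L+1$ Sessa blocks of dimension $O(L)$. Every decoder of type $(L,0)$ with accuracy at least $2/3$ satisfies
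\[
\max\{W,R,S\}\ \ge\ \frac{n^{1/(L^2+L+1)}}{CL^4}.
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $g=1$. For the lower bound, use Theorem~\ref{thm:lower} with $k=L+1$, $g=1$ and $\tau=144k^2$. If $C$ is large, then $\lceil\log b\rceil\le c/(5\tau^2)$, and in particular $\tau\le c$. Suppose that $W$, $R$ and $S$ are also at most $c/(5\tau^2)$. Then $\rho\le(2\tau+3)/(5\tau^2)<1/\tau$, so the accuracy is below $\frac12+2k/\sqrt\tau=\frac23$. It remains to note that $n\le2c^{L^2+L+1}$.
\end{proof}

The bound exceeds every power of $\log n$ when $L=o(\sqrt{\log n/\log\log n})$. Compared with \citet{chen2024}, it allows arbitrary feedback, holds on average, and has an exponent that is inverse quadratic in $L$ instead of exponentially small.

Call a network \emph{layerwise} if its layer-$\ell$ attention queries are computed from the outputs of layer $\ell-1$, and its layer-$\ell$ keys and values use no layer above $\ell$. Sessa and the Recurrent Transformer are layerwise. This property is what permits the triangular solve of the former and the tiled evaluation of the latter. A network has \emph{cross-layer feedback} if all its layers read keys and values computed from the top-layer states of earlier positions, as the Feedback Transformer allows.

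\begin{corollary}[Three forms of routing]\label{cor:forms}
Fix $L\ge1$, and require accuracy $2/3$.
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item Some task is solved by one Sessa block of polylogarithmic width, while Transformers and hybrids with $L$ attention layers need width or recurrent state size $n^{\Omega(1)}$.
\item Some task is solved by two layers with cross-layer feedback and width $O(\log n)$, while layerwise networks with $L$ layers need width or recurrent state size $n^{\Omega(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:law} with $k=2^L$, $m=b$ and $c=\lceil\log^2b\rceil$. One Sessa block has width $O(c^{k-1}\log n)$. A hybrid needs $S>b$ or $R=\Omega(b/c^{k-2})$, and $b=n^{1/k-o(1)}$.

For (ii), take the task of Corollary~\ref{cor:depth}, but give the question as $k$ tokens $(e_0,w_1),w_2,\dots,w_k$. In a layerwise network, the states of these tokens after layer $\ell-1$ determine all their layer-$\ell$ queries. Together they therefore make $L$ reads of bandwidth $kR$, and Corollary~\ref{cor:depth} applies.

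With cross-layer feedback, let every token keep its position and input in its top-layer state. The $j$th question token obtains $e_{j-1}$ in its first layer, from the previous position or, for $j=1$, from its own input. In its second layer it reads the fact $(e_{j-1},w_j)$ and stores $e_j$. Both lookups are done in constant dimension by Lemma~\ref{lem:select}.
\end{proof}

\section{Discussion}

A feedback layer can compute a great deal about the context, but it does so before the question is known. Its benefit is limited by how many possible questions each cache entry can serve. On relational retrieval this limit is exact: each further hop per layer multiplies the width by the number of relations. Sessa reaches the limit because its solve sums over many paths, so that one routing pattern prepares for all continuations at once.

The results have limits. The law fixes $k$ and leaves a logarithmic factor open. The hard contexts have geometrically growing blocks, and we do not know whether another task improves the exponent of $n$ in Corollary~\ref{cor:depth}. The lower bound requires finite precision and a cache that is not rewritten by later tokens. The constructions use position-dependent embeddings and logits polynomial in $n$, and they say nothing about training.

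\clearpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Notation}

Fix a decoder as in the theorem. With $r_\ell$ from \eqref{eq:hop}, put
\[
M:=\tau b\le bc,\qquad P_0:=0,\qquad P_\ell:=r_1+\dots+r_\ell .
\]
By hypothesis, $L\le P_L\le k-1$. Call layer $\ell$ \emph{short} if $r_\ell<g$. A short layer satisfies $\ell\le L_0$ and $r_\ell=2^{\ell-1}$, and every layer below it is short.

Write $T_{>j}=(T_{j+1},\dots,T_k)$, and define $T_{\ge j}$ similarly. Let $Z^\ell_j$ be the list of layer-$\ell$ cache entries on block $j$. By causality, it is a function of $T_{\ge j}$. Let $\bar u_j$ be the tuple of recurrent states of the direct-read layers just before block $j$. It is an $S$-bit function of $T_{>j}$. We write $\TV$ for total variation distance and $\unif$ for the uniform distribution on the relevant set.

\subsection{Conditional replicas}

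Draw a uniform context $X_0=(T_1,\dots,T_k)$. Let $\Rec_0:=u(X_0)$, where $u$ is the function in Definition~\ref{def:decoder}(iii). For $i=1,\dots,k-1$, \emph{stage $i$} has two steps.
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item Given everything drawn so far, draw replicas $T_i^1,\dots,T_i^M$ independently from the conditional law of $T_i$ given $(\Rec_{i-1},T_{>i})$. For $\sigma\in[M]^i$, define the context
\[
X_i(\sigma):=(T_1^{\sigma_1},\dots,T_i^{\sigma_i},T_{i+1},\dots,T_k).
\]
\item Extend the \emph{record} to $\Rec_i:=(\Rec_{i-1},T_i^1,\dots,T_i^M,\Phi_i)$. Here $\Phi_i$ is a function of the contexts $X_i(\sigma)$, specified in Section~\ref{app:record}.
\end{enumerate}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $0\le j\le i\le k-1$ and $\sigma\in[M]^i$. The pairs $(\Rec_j,X_i(\sigma))$ and $(\Rec_j,X_j(\sigma_1,\dots,\sigma_j))$ have the same law. In particular, $X_i(\sigma)$ is uniform.
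\end{lemma}

\begin{proof}
Let $i\ge1$. By construction, $(\Rec_{i-1},T_i^{\sigma_i},T_{>i})$ has the law of $(\Rec_{i-1},T_i,T_{>i})$. The record $\Rec_{i-1}$ contains all earlier replicas, so the claim holds for $j=i-1$. It also contains all earlier records, so we can iterate.
\end{proof}

\begin{definition}[Settled function]
A function $F$ of the context is \emph{settled at stage $i$} if there is a deterministic map $G$ such that, almost surely,
\[
F(X_i(\sigma))=G(\Rec_i,\sigma)\qquad\text{for all }\sigma\in[M]^i .
\]
\end{definition}

\begin{lemma}[Persistence]\label{lem:persist}
Suppose that $F$ is settled at stage $j$ by the map $G$, and let $j\le i\le k-1$. Then, almost surely,
\[
F(X_i(\sigma))=G(\Rec_j,\sigma_1,\dots,\sigma_j)\qquad\text{for all }\sigma\in[M]^i .
\]
Consequently, any function of quantities settled at stages at most $i$ is settled at stage $i$.
\end{lemma}

\begin{proof}
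For fixed $\sigma$, the displayed identity is an event about $(\Rec_j,X_i(\sigma))$. It has probability one by Lemma~\ref{lem:exchange}. There are finitely many $\sigma$.
\end{proof}

\begin{lemma}[A summary omits one index]\label{lem:omit}
Let $1\le o\le i\le k-1$. Consider a read of the cache whose query is settled at stage $o-1$. Almost surely, its summary of blocks $k,\dots,o+1$ on the context $X_i(\sigma)$ does not depend on $\sigma_o$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:persist}, the query depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{o-1}$. By causality, the summarized entries depend on $\sigma$ only through $\sigma_{o+1},\dots,\sigma_i$.
\end{proof}

\subsection{The record}\label{app:record}

The string $\Phi_i$ lists the following values, obtained by running the decoder on the contexts $X_i(\sigma)$.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item The state $\bar u_i$. It does not depend on $\sigma$.
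\item If $j:=i-g+1\ge1$: all cache entries on block $j$, for every $\sigma$ with $\sigma_1=\dots=\sigma_{j-1}=1$.
\item For each short layer $\ell\ge2$ with $j:=i-r_\ell+1\ge1$, put $o:=j+r_{\ell-1}$. For each position of block $j$, list the summary of blocks $k,\dots,o+1$ in its layer-$(\ell-1)$ read. Do this for every $\sigma$ with $\sigma_1=\dots=\sigma_{j-1}=1$ and $\sigma_o=1$.
\item If $i=P_\ell$ for some $\ell$, put $o:=P_{\ell-1}+1$. For each question $y$, list the summary of blocks $k,\dots,o+1$ in its $\ell$th read. Do this for every $\sigma$ with $\sigma_o=1$.
\end{enumerate}
In (c) we have $j<o\le i$, because $r_\ell=2r_{\ell-1}$. In (d) we have $1\le o\le i$, and $\ell$ is unique.

\begin{lemma}[The record is short]\label{lem:length}
For $0\le i\le k-1$, the record $\Rec_i$ can be encoded in at most $\frac43\rho\,n_{i+1}$ bits.
\end{lemma}

\begin{proof}
The record $\Rec_0$ has $S\le\rho n_1$ bits. For stage $i\ge1$, we use $n_{i+1}=n_j(bc)^{i+1-j}$ and $M\le bc$ to bound each contribution.
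\begin{center}
\begin{tabular}{lll}
\toprule
Item & Bits & Bound on bits divided by $n_{i+1}$\\
\midrule
replicas & $Mn_i\lceil\log b\rceil$ & $\tau\lceil\log b\rceil/c$\\
(a) & $S$ & $S/(mc)$\\
(b) & $M^gn_jW$ & $\tau^gW/c^g$\\
(c), for one $\ell$ & $M^{r_\ell-1}n_jR$ & $R/(bc)$\\
(d) & $M^{i-1}mc^kR$ & $c^{k-2}R/b$\\
\bottomrule
\end{tabular}
\end{center}
At most $L\le k-1\le c^{k-1}$ layers contribute to (c). Thus stage $i$ adds at most $\rho n_{i+1}$ bits. Since $bc\ge4$, we have $n_1+\dots+n_{i+1}\le\frac43n_{i+1}$.
\end{proof}

\begin{lemma}[Caches are settled]\label{lem:cache}
If $j+r_\ell-1\le k-1$, then $Z^\ell_j$ is settled at stage $j+r_\ell-1$.
\end{lemma}

\begin{proof}
Put $i=j+r_\ell-1$. If $r_\ell=g$, item (b) lists all the required values, since $Z^\ell_j(X_i(\sigma))$ does not depend on $\sigma_1,\dots,\sigma_{j-1}$.

For short layers we use induction on $\ell$. If $\ell=1$, then $i=j$ and $Z^1_j$ is a function of $T_j$ and $\bar u_j$. Both are settled at stage $j$.

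Let $\ell\ge2$ be short, and put $o=j+r_{\ell-1}$. Consider the layer-$(\ell-1)$ reads at the positions of block $j$. By Definition~\ref{def:read}, three pieces of data determine their results.
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item The queries $Z^{\ell-1}_j$. By induction, they are settled at stage $o-1$.
\item The entries $Z^{\ell-1}_{j'}$ for $j\le j'\le o$. By induction, they are settled by stage $o+r_{\ell-1}-1=i$.
\item The summaries of blocks $k,\dots,o+1$. On $X_i(\sigma)$ they do not depend on $\sigma_o$, by Lemma~\ref{lem:omit}. They do not depend on $\sigma_1,\dots,\sigma_{j-1}$, by causality. Hence item (c) settles them at stage $i$.
\end{enumerate}
So the states $h^{\ell-1}_t$ on block $j$ are settled at stage $i$. Together with $\bar u_j$, they determine $Z^\ell_j$.
\end{proof}

\begin{lemma}[The output is settled]\label{lem:output}
For every question $y$ and $0\le\ell\le L$, the state $y^\ell$ is settled at stage $P_\ell$. In particular, the output is settled at stage $k-1$.
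\end{lemma}

\begin{proof}
For $\ell=0$, this is the definition of $\Rec_0$. Let $\ell\ge1$ and $o=P_{\ell-1}+1$. By induction, the query $y^{\ell-1}$ is settled at stage $o-1$. By Lemma~\ref{lem:cache}, the entries $Z^\ell_j$ with $j\le o$ are settled by stage $o+r_\ell-1=P_\ell$. By Lemma~\ref{lem:omit} and item (d), the summary of the remaining blocks is settled at stage $P_\ell$. These data determine $y^\ell$. The last claim follows from $P_L\le k-1$.
\end{proof}

\subsection{A short record cannot predict the answers}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw a question $y$ and a vector $\sigma\in[M]^{k-1}$ uniformly, independently of each other and of everything above. By Lemma~\ref{lem:exchange}, the accuracy equals the probability that the decoder is correct on $(X_{k-1}(\sigma),y)$.

\paragraph{Step 1: most table entries remain nearly uniform.}
For $1\le j\le k$ and $a\in A_j$, let $\pi_{j,a}$ be the conditional law of $T_j(a)$ given $(\Rec_{j-1},T_{>j})$. The entries of $T_j$ are independent of each other and of $T_{>j}$. By Lemma~\ref{lem:length},
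\[
\sum_{a\in A_j}I\big(T_j(a);\Rec_{j-1},T_{>j}\big)
\le I(T_j;\Rec_{j-1}\mid T_{>j})
\le H(\Rec_{j-1})\le\tfrac43\rho\,n_j .
\]
The inequalities of Pinsker and Jensen now give
\begin{equation}\label{eq:pinsker}
\frac1{n_j}\sum_{a\in A_j}\E\,\TV(\pi_{j,a},\unif)
\le\sqrt{\frac{\ln2}{2}\cdot\frac43\,\rho}\le\sqrt\rho .
\end{equation}

\paragraph{Step 2: the replicas cover the candidates evenly.}
For $j<k$, let $\nu_{j,a}$ be the empirical distribution of $T^1_j(a),\dots,T^M_j(a)$. Given $(\Rec_{j-1},T_{>j})$, these are independent samples from $\pi_{j,a}$. Bounding each mean deviation by the standard deviation, and then using Cauchy--Schwarz, we get
\begin{equation}\label{eq:sample}
\E\,\TV(\nu_{j,a},\pi_{j,a})
\le\frac12\,\E\sum_{\beta\in[b]}\sqrt{\frac{\pi_{j,a}(\beta)}{M}}
\le\frac12\sqrt{\frac bM}=\frac1{2\sqrt\tau}.
\end{equation}

\paragraph{Step 3: the last fact is nearly uniform.}
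Let $a_j$ be the $j$th fact on the path of $y$ in $X_{k-1}(\sigma)$. It is determined by $\Rec_{j-1}$, by $e_0,w_1,\dots,w_j$ and by $\sigma_1,\dots,\sigma_{j-1}$. Let $\mu_j$ be its law over $(y,\sigma)$ when the replicas are fixed. Then $\mu_1$ is uniform. Since $\sigma_j$ and $w_{j+1}$ are independent of $a_j$,
\[
\mu_{j+1}\big((a,\beta),w\big)=\mu_j(a)\,\nu_{j,a}(\beta)\,\frac1c .
\]
Replacing first $\mu_j$ and then each $\nu_{j,a}$ by the uniform law gives
\[
\TV(\mu_{j+1},\unif)\le\TV(\mu_j,\unif)+\frac1{n_j}\sum_{a\in A_j}\TV(\nu_{j,a},\unif).
\]
By \eqref{eq:pinsker} and \eqref{eq:sample},
\begin{equation}\label{eq:spread}
\E\,\TV(\mu_k,\unif)\le(k-1)\Big(\sqrt\rho+\frac1{2\sqrt\tau}\Big).
\end{equation}

\paragraph{Step 4: conclusion.}
Condition on $(\Rec_{k-1},y,\sigma)$. This fixes $a_k$, and by Lemma~\ref{lem:output} it fixes the output. The answer $T_k(a_k)$ then has law $\pi_{k,a_k}$. So the output is correct with probability at most $\frac12+\TV(\pi_{k,a_k},\unif)$. The accuracy therefore exceeds $\frac12$ by at most
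\[
\E\sum_{a\in A_k}\mu_k(a)\TV(\pi_{k,a},\unif)
\le\E\,\TV(\mu_k,\unif)+\frac1{n_k}\sum_{a\in A_k}\E\,\TV(\pi_{k,a},\unif).
\]
By \eqref{eq:pinsker} and \eqref{eq:spread}, this is at most $k(\sqrt\rho+1/\sqrt\tau)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Codes and selection}

Replacing $g$ by $\min\{g,k\}$ preserves the hypothesis, so assume $g\le k$. Put
\[
N:=3n,\qquad\Lambda:=N^3,\qquad\eta:=N^{-5}.
\]
There are at most $N$ entities, at most $N$ facts, at most $N$ relations and at most $N$ positions. Number each of these sets, and give item number $x$ the code
\[
\code(x):=\big(\cos(2\pi x/N),\ \sin(2\pi x/N)\big).
\]
Distinct codes have inner product at most $1-2\sin^2(\pi/N)\le1-8/N^2$. A code can thus be recovered from any vector within distance $N^{-2}$ of it. All logits below are $\Lambda$ times the inner product of the stated query and key.

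\begin{lemma}[Selection]\label{lem:select}
Consider an attention row of dimension $n^{O(1)}$, with bounded query and key entries and with value entries in $[-2,2]$. Suppose that the logits are equal on a nonempty set $J$ and are smaller by at least $6\Lambda/N^2$ elsewhere. At precision $p=O(\log n)$, every output coordinate is within $\eta$ of the uniform average over $J$.
\end{lemma}

\begin{proof}
In exact arithmetic, the weight outside $J$ is at most $ne^{-6N}$. The resulting error is at most $4ne^{-6N}\le\eta/2$. The logits have size $n^{O(1)}$, so their exponentials are representable, and they are computed with relative error $n^{O(1)}2^{-p}$. The two sums have at most $n+1$ terms. Rounding therefore adds an error of $n^{O(1)}2^{-p}$, which is at most $\eta/2$ for a suitable $p=O(\log n)$.
\end{proof}

The same estimate absorbs errors of order $n^{O(1)}2^{-p}$ in forming queries, keys and values.

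Let $a$ be a fact of level $j$, and let $j+r-1\le k$. The \emph{shortcut list} $U_r(a)$ has one two-dimensional slot for each word $v\in[c]^{r-1}$. Slot $v$ holds the code of the entity reached from $\obj(a)$ by following $v$. For larger $r$, put $U_r(a):=U_{k-j+1}(a)$. The name of an entity contains the names of its predecessors, so $U_r(a)$ determines $U_{r'}(a)$ for every $r'\le r$. Vectors are padded with zeros where needed.

\subsection{One solve computes all shortcuts}

\begin{lemma}[Shortcuts from the Sessa mixer]\label{lem:solve}
Partition the levels $j_0,\dots,k$ into consecutive segments of length at most $g$. One Sessa mixer of dimension $O(c^{g-1})$, whose input at each fact depends only on that token and its position, has the following properties. For every segment $\{j,\dots,j+r-1\}$:
\begin{enumerate}[label=(\roman*), leftmargin=*, nosep]
\item at every fact $a$ of level $j$, the vector $(2c)^{r-1}s_a$ is within $N^{-2}/2$ of $U_r(a)$ in each slot;
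\item if $(e,w)\in A_j$ and the question has feedback query $(\xi,\code(w))$ with $\|\xi-\code(e)\|_2\le N^{-2}$, then $2(2c)^{r-1}$ times its output is within $N^{-2}/2$ of $U_r((e,w))$ in each slot.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Forward branch.} Choose the query and key at position $t$ so that, after the rotary map, both equal $\code(t)$. This selects position $t$ itself.

\emph{Feedback branch.} The fact $a=(e,w)$ has key $(\code(e),\code(w))$ and query $(\code(\obj(a)),0)$. Unless $a$ has level $k$, this selects the $c$ facts with subject $\obj(a)$, all of which precede $a$. The query in (ii) selects the single fact $(e,w)$, with a logit gap of at least $\Lambda(8-2)/N^2$.

\emph{Values and gains.} A fact $a$ at the last level of a segment of length $r$ has gain $0$. Its value is $\code(\obj(a))$ in the slot named by the last $r-1$ relations in the name of $a$, and zero elsewhere. The other facts in segments, and the question, have value $0$ and gain $\frac12$. Facts below level $j_0$ have value $0$ and gain $0$.

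\emph{Ideal solve.} Suppose first that every selection is exact. By descending induction on $i$, a fact $a$ at level $i$ of the segment has
\[
s_a=(2c)^{-(j+r-1-i)}\sum_{a'}v_{a'},
\]
where $a'$ ranges over the facts of level $j+r-1$ reachable from $a$. For $i=j$, there is exactly one such fact for each word in $[c]^{r-1}$, and its value occupies the slot of that word. Hence $s_a=(2c)^{-(r-1)}U_r(a)$. The output of the question is half that of the fact it selects.

\emph{Errors.} All ideal outputs have entries in $[-1,1]$. Suppose that the outputs before position $t$ have error at most $5\eta$ in each coordinate. By Lemma~\ref{lem:select}, the error at $t$ is at most
\[
\eta+\tfrac12(5\eta+\eta)+\eta=5\eta,
\]
where the last $\eta$ covers the rounding of the gain, the product and the sum. Finally, $2(2c)^{r-1}\le2(bc)^{k-1}\le N$. After rescaling, the error in each slot is at most $5\sqrt2\,N^{-4}\le N^{-2}/2$.
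\end{proof}

\subsection{Assembling the networks}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $P_\ell=r_1+\dots+r_\ell$. For item (i), every token keeps its input and its position. After each layer, a tokenwise map rescales the outputs and rounds the slots in use to the nearest codes. We show that the question knows $e_{\min\{P_\ell,k\}}$ after layer $\ell$. Once it knows $e_k$, which contains the answer, it ignores the remaining layers.

\paragraph{Step 1: direct-read layers.}
We maintain that every fact $a$ holds $U_{r_\ell}(a)$ on entering layer $\ell\le L_0$. For $\ell=1$, this list is $\code(\obj(a))$.

In the first head, each fact uses its own code as key and its list as value. The question selects $a_{P_{\ell-1}+1}$, which it can name. It then takes the slot of its next relations and so learns $e_{\min\{P_\ell,k\}}$.

The second head is needed only if $\ell<L_0$ and $r':=r_{\ell+1}-r_\ell>0$. Put $r=r_\ell$, so that $r'\le r$ and $r+r'\le g$. A fact $a'$ of level greater than $r$ has the following key and value; other tokens use zeros. The key is the code of its subject, placed in the slot named by the last $r-1$ relations of that subject. The value is $U_{r'}(a')$, placed in one of $c^r$ groups of slots, namely the group named by the last $r$ relations of $a'$.

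A fact $a$ of level $j\le k-r$ uses the query $U_r(a)$. This selects exactly the $c^r$ facts whose subjects are listed in $U_r(a)$. Their values occupy distinct groups, so their average is $c^{-r}U_{r+r'}(a)$. Since $c^r\le n$, Lemma~\ref{lem:select} lets the tokenwise map recover this list exactly. A fact of level $j>k-r$ already holds $U_{r+r'}(a)$. All dimensions are $O(c^{g-1})$.

\paragraph{Step 2: the feedback layer and the layers above it.}
Suppose that $P_{L_0}<k$. Cut the levels $P_{L_0}+1,\dots,k$ into segments of length $g$, the last of which may be shorter. By hypothesis, there are at most $L-L_0$ segments. Let layer $L_0+1$ be the mixer of Lemma~\ref{lem:solve}. By item (ii) of that lemma, the question crosses the first segment. By item (i), every fact at the start of a later segment obtains the list for its segment. Each later layer crosses one more segment, using the first head from Step 1. This proves item (i) of the theorem.

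\paragraph{Step 3: Sessa blocks alone.}
Let $L_0=0$, and cut all levels into at most $L$ segments of length at most $g$. We let the $\ell$th Sessa block run the mixer of Lemma~\ref{lem:solve} and carry the question across segment $\ell$. Unused blocks have zero output projection. For objects of level $k$, replace the code in the value by $(1,0)$ or $(-1,0)$ according to the table bit. The proof of the lemma is unchanged.

The embedding has separate coordinates for each block. They hold its queries, keys, value, gate and $\operatorname{artanh}(\gamma_t)$. All of these depend only on the token and its position, except for the vector $\xi$ of the question. That vector is initialized to $\code(e_0)$ for the first block and to zero for the others. Since $\GELU(z)-\GELU(-z)=z$, a block can read each of these coordinates linearly through two coordinates of $\mathbf a_t$, as in \citet{horbatko2026}. The total dimension is $O(Lc^{g-1})$.

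Set $b^{\mathrm{out}}=0$ and give every fact the gate $0$, so that the states of facts never change. Let segment $\ell$ be $\{j,\dots,j+r-1\}$. In block $\ell$, the gate of the question is the indicator of slot $(w_{j+1},\dots,w_{j+r-1})$. The output projection adds up all slots, multiplies by $2(2c)^{r-1}$, and writes the result into the vector $\xi$ of the next block.

By Lemma~\ref{lem:solve}(ii), this vector is within $N^{-2}$ of $\code(e_{j+r-1})$, including rounding. That is the hypothesis required by the next block. The last segment writes instead into two output coordinates, and the sign of the first gives $T_k(a_k)$.
\end{proof}

\end{document}
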